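# Stability Bounds Sensitivity: A One-Step Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Output perturbation makes a trained model private by adding noise in proportion to the sensitivity of its weights. Watson, Rozemberczki and Sarkar showed that a $\beta$-uniformly stable empirical risk minimizer with a $\lambda$-strongly convex loss has sensitivity at most $\sqrt{2\beta/\lambda}$. We prove this theorem, with the same constant, by one chain of inequalities taken directly from the definitions. If two neighbouring outputs were farther apart, a model between them would beat one of them on every one of its training points.

The proof uses no derivative, limit, optimality condition or lemma, and it does not use convexity of the empirical risk. It covers non-smooth losses and convex constraints, and the same inequality handles approximate minimizers.

## 1 Introduction

A model trained on personal data can reveal the records behind it. Differential privacy [5] limits this leakage, and one way to obtain it is to add noise to the trained weights [4]. The noise must cover the *sensitivity* of training, which is the distance the weights can move when one record is replaced.

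Uniform stability [1] bounds a different quantity, the change in the *loss* under such a replacement. The main theorem of Watson, Rozemberczki and Sarkar [12, Theorem 7] converts a stability bound into a sensitivity bound for strongly convex empirical risk minimization (ERM).

Their proof is short, but it applies to an individual loss an optimality condition that is only guaranteed for the average loss. The complete proofs we know take three steps:

1. Transfer strong convexity from the individual losses to the empirical risk.
2. Show that this risk grows quadratically around its minimizer, by a first-order condition or a limit.
3. Bound that growth by stability.

In this paper we dispense with the first two steps as intermediate results. We apply stability at the outset, to one loss at a time. This specifies a single competing model, and all we then need from ERM is that its output cannot be beaten on every training point at once.

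The theorem is elementary, so the saving is modest in length. The competing model is also the familiar interpolation point from the textbook proof of quadratic growth. Our contribution is the shorter route, and we make no claim to a new fact of convex analysis.

## 2 Preliminaries

Models are vectors in a convex set $\mathcal W\subseteq\mathbb R^d$, possibly all of $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. The real number $\ell(\mathbf w,s)$ is the loss of $\mathbf w$ on a datapoint $s$. An algorithm $A$ maps a dataset $S=(s_1,\dots,s_n)$ to a model $\mathbf w_S\in\mathcal W$. It is an *ERM algorithm* if $\mathbf w_S$ minimizes
$$L_S(\mathbf w)=\frac1n\sum_{i=1}^n\ell(\mathbf w,s_i)$$
over $\mathcal W$.

**Definition 1 (Neighbours and Sensitivity).** Datasets $S,S'$ of size $n$ are *neighbouring* if they differ in at most one position. The *sensitivity* of $A$ is the supremum of $\|\mathbf w_S-\mathbf w_{S'}\|$ over such pairs.

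**Definition 2 ($\beta$-Uniform Stability [1, 12]).** For $\beta\ge0$, $A$ is *$\beta$-uniformly stable* if $|\ell(\mathbf w_S,s)-\ell(\mathbf w_{S'},s)|\le\beta$ whenever $S,S'$ are neighbouring and $s\in S$.

**Definition 3 ($\lambda$-Strong Convexity [9]).** For $\lambda>0$, a function $f:\mathcal W\to\mathbb R$ is *$\lambda$-strongly convex* if, for all $\mathbf w,\mathbf w'\in\mathcal W$ and $t\in(0,1)$,
$$f\big((1-t)\mathbf w+t\mathbf w'\big)\le(1-t)f(\mathbf w)+tf(\mathbf w')-t(1-t)\frac\lambda2\|\mathbf w-\mathbf w'\|^2 .$$
The loss is $\lambda$-strongly convex if every $\ell(\cdot,s)$ is.

For differentiable losses this is equivalent to the gradient form used in [12]:
$$\ell(\mathbf w',s)\ge\ell(\mathbf w,s)+\nabla\ell(\mathbf w,s)^T(\mathbf w'-\mathbf w)+\frac\lambda2\|\mathbf w-\mathbf w'\|^2. \tag{1}$$
We do not rely on the equivalence, since Appendix A.1 also runs the argument directly from (1).

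**Definition 4 (Differential Privacy [5]).** A randomized mechanism $M$ is *$\epsilon$-differentially private* if $\Pr[M(S)\in O]\le e^\epsilon\Pr[M(S')\in O]$ for every neighbouring pair and every measurable set $O$.

### 2.1 Related Work

**Strongly Convex ERM.** Stability bounds for Lipschitz losses go back to Bousquet and Elisseeff [1] and Shalev-Shwartz et al. [10]. Sensitivity bounds of the same kind are used for privacy in [4, 13]. The standard tool is quadratic growth: if $\mathbf w$ minimizes a $\lambda$-strongly convex function $F$, then
$$F(\mathbf w')-F(\mathbf w)\ge\frac\lambda2\|\mathbf w-\mathbf w'\|^2. \tag{2}$$
It is proved by comparing $\mathbf w$ with $(1-t)\mathbf w+t\mathbf w'$, dividing by $t$ and letting $t\to0$; see [9, Lemma 13.5] and [13, Lemma 13]. Taking $F=L_S$ and bounding the left side by $\beta$ gives the simplest complete proof of the theorem that we can assemble from earlier work. It is also the closest to ours.

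**Stability and Sensitivity.** The proof in [12] starts from (1) and discards $\nabla\ell(\mathbf w_{S'},s)^T(\mathbf w_S-\mathbf w_{S'})$ as nonnegative. For an individual $s$ this term can be negative (Appendix A.1). The step is repaired by averaging over $S'$ and invoking first-order optimality of $\mathbf w_{S'}$. A related square-root bound, which assumes that the two objectives are close, appears in [3, Lemma 4.1].

**Multiobjective Optimization.** A point that cannot be strictly improved in all objectives simultaneously is called *weakly Pareto optimal*. We borrow this notion, with one objective per training point, and the idea of a common descent direction [6]. Strong convexity and strict minimizers in this setting are studied in [7]. Interpolation in each objective, followed by a limit, is used in [11].

## 3 Sensitivity via a Single Step

We now state the main theorem of [12].

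**Theorem 5.** *Let $A$ be a $\beta$-uniformly stable ERM algorithm for a $\lambda$-strongly convex loss. Then, for all neighbouring $S,S'$,*
$$\|\mathbf w_S-\mathbf w_{S'}\|\le\sqrt{\frac{2\beta}{\lambda}}.$$

The proof, which opens Appendix A, compares a cost with a gain. Put $r=\frac\lambda2\|\mathbf w_S-\mathbf w_{S'}\|^2$ and move a fraction $t$ of the way from $\mathbf w_S$ to $\mathbf w_{S'}$. On each training point, stability limits the cost to $t\beta$, and strong convexity supplies a gain of $t(1-t)r$. If $r>\beta$, one choice of $t$ makes the gain exceed the cost on every point. Table 1 compares this with the earlier arguments.

| Proof | Sums convexity inequalities over the data | Intermediate result | Analytic tool |
|---|---|---|---|
| [12], repaired | Yes | First-order optimality | Gradients |
| Via (2) [9, 13] | Yes | Quadratic growth | Limit $t\to0$ |
| This paper | No | None | None |

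*Table 1: What each proof of Theorem 5 uses beyond the definitions.*

Since the proof uses only weak Pareto optimality, it applies unchanged to other ways of combining the losses.

**Corollary 6.** *The bound of Theorem 5 also holds if the $\beta$-uniformly stable algorithm $A$ minimizes the maximum, the median or a trimmed mean of the training losses.*

The median shows that convexity and quadratic growth of the objective are not being used implicitly. For $\ell(w,s)=(w-s)^2$ and $S=(-2,0,2)$, the median loss is minimized exactly at $w=\pm1$. It is therefore not convex, and (2) fails for it.

Iterative methods usually stop short of the minimum. Our step has a definite size, so it gives a definite improvement, which cannot exceed the optimization error.

**Corollary 7 (Approximate Minimizers).** *Let $A$ be any $\beta$-uniformly stable algorithm for a $\lambda$-strongly convex loss. If $L_S(\mathbf w_S)\le\inf_{\mathcal W}L_S+\gamma$, then every neighbour $S'$ of $S$ satisfies*
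$$\|\mathbf w_S-\mathbf w_{S'}\|\le\sqrt{\frac{2(\beta+\gamma)}{\lambda}}+\sqrt{\frac{2\gamma}{\lambda}}.$$
*Equality is possible for all $\beta,\gamma\ge0$.*

The same bound can be reached by the usual triangle inequality through an exact minimizer, the method of [2, 8] and [12, Remark 8]. The equality case with $\beta=0$ shows that stability and strong convexity give no sensitivity bound without some assumption on optimization error.

## 4 The Stability-Sensitivity Trade-off

Theorem 5 does not use the fact that $S$ and $S'$ share $n-1$ points. Taking the step from both ends makes those points cancel, together with any regularizer.

**Theorem 8.** *Suppose that, for every $S$, the output $\mathbf w_S$ minimizes a $\lambda$-strongly convex objective $F_S=L_S+R$, where $R:\mathcal W\to\mathbb R$ does not depend on the data. If $A$ is $\beta$-uniformly stable with respect to $\ell$, its sensitivity is at most $\sqrt{2\beta/(n\lambda)}$. For every $n$, equality is possible with $R=0$ and a $\lambda$-strongly convex loss.*

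This is a routine variant of known arguments, and Theorem 5 does not depend on it. Moving the two minimizers towards each other comes from [1], and the cancellation is that of [10] and [13, Lemma 12]. The case $n=1$ shows that Theorem 5 is the best bound in terms of $\beta$ and $\lambda$ alone.

## 5 Applications to Output Perturbation

**Private ERM.** The standard mechanism [4, 5] turns a sensitivity bound into a privacy guarantee.

**Corollary 9.** *Under the hypotheses of Theorem 5 with $\beta>0$, let $\Delta=\sqrt{2\beta/\lambda}$. For $\epsilon>0$, draw $\nu\in\mathbb R^d$ with density proportional to $\exp(-\epsilon\|\nu\|/\Delta)$. Then releasing $\mathbf w_S+\nu$ is $\epsilon$-differentially private. Under the hypotheses of Theorem 8, the same holds with $\Delta=\sqrt{2\beta/(n\lambda)}$.*

**Elastic-Net.** The application in [12] adds a penalty $\mu\|\mathbf w\|^2+\eta\|\mathbf w\|_1$, with $\mu,\eta>0$, to a convex loss. The sum is $2\mu$-strongly convex but not differentiable, which our proofs allow. Theorem 5 applies when $\beta$ is the stability of the penalized loss, and Theorem 8 applies when it is the stability of the unpenalized loss.

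## 6 Conclusion

The bound $\sqrt{2\beta/\lambda}$ follows from testing one model between two neighbouring outputs, using strong convexity, stability and minimality once each. The same test covers non-smooth losses, other ways of combining the losses, and inexact optimization.

## Broader Impact

Privacy guarantees are easier to audit when their proofs are short. In practice the hypotheses still need checking: $\beta$ must be a worst-case bound over all neighbouring datasets, and the noise must account for any optimization error.

## A Proofs

Throughout, $S,S'$ are neighbouring, $\mathbf w=\mathbf w_S$, $\mathbf w'=\mathbf w_{S'}$ and $r=\frac\lambda2\|\mathbf w-\mathbf w'\|^2$.

***Proof* (Theorem 5).** The claim is that $r\le\beta$. Otherwise, fix $t\in(0,1)$ with $(1-t)r>\beta$, and let $\mathbf v=(1-t)\mathbf w+t\mathbf w'\in\mathcal W$. For every $s\in S$, strong convexity and then stability give
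$$\ell(\mathbf v,s)-\ell(\mathbf w,s)\;\le\;t\big[\ell(\mathbf w',s)-\ell(\mathbf w,s)-(1-t)r\big]\;\le\;t\big[\beta-(1-t)r\big]\;<\;0. \tag{3}$$
So $\mathbf v$ has smaller loss than $\mathbf w$ on every point of $S$, contradicting the minimality of $\mathbf w$. ∎

***Proof* (Corollary 6).** Each of these objectives strictly decreases when all $n$ losses strictly decrease. Hence (3) again contradicts minimality. ∎

***Proof* (Corollary 7).** We must show that $\sqrt r\le\sqrt{\beta+\gamma}+\sqrt\gamma$, which is immediate if $r\le\beta$. Otherwise take $t=(r-\beta)/(2r)$ in (3), whose derivation did not use minimality. Every training loss drops by at least $(r-\beta)^2/(4r)$, so this quantity is at most $\gamma$. Thus $r-\beta\le2\sqrt{r\gamma}$, which rearranges to $(\sqrt r-\sqrt\gamma)^2\le\beta+\gamma$ and gives the bound.

For equality, take $\mathcal W=\mathbb R$ and $\ell(w,s)=\frac\lambda2w^2$. Let $A$ output $-\sqrt{2\gamma/\lambda}$ on $S$ and $\sqrt{2(\beta+\gamma)/\lambda}$ on every other dataset. The corresponding losses are $\gamma$ and $\beta+\gamma$, so both hypotheses hold. ∎

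***Proof* (Theorem 8).** Let $S'$ be obtained from $S$ by replacing $s$ with $s'$. The regularizer and the shared points cancel in
$$G:=F_S(\mathbf w')-F_S(\mathbf w)+F_{S'}(\mathbf w)-F_{S'}(\mathbf w').$$
Stability, applied to $(S,S')$ and to $(S',S)$, therefore gives
$$G=\frac{\ell(\mathbf w',s)-\ell(\mathbf w,s)}n+\frac{\ell(\mathbf w,s')-\ell(\mathbf w',s')}n\le\frac{2\beta}n .$$
Suppose $r>\beta/n$, and fix $t\in(0,1)$ with $(1-t)r>\beta/n$. Put $\mathbf v=(1-t)\mathbf w+t\mathbf w'$ and $\mathbf v'=(1-t)\mathbf w'+t\mathbf w$. Minimality and strong convexity give the contradiction
$$0\le F_S(\mathbf v)-F_S(\mathbf w)+F_{S'}(\mathbf v')-F_{S'}(\mathbf w')\le t\big[G-2(1-t)r\big]<0 .$$

For equality, let $a>0$, $\mathcal W=[-a,a]$ and $\ell(w,s)=\frac\lambda2(w-s)^2$, with datapoints in $\{-na,0,na\}$. Each loss varies by at most $\beta:=2n\lambda a^2$ over $\mathcal W$, so ERM is $\beta$-uniformly stable. The datasets $(na,0,\dots,0)$ and $(-na,0,\dots,0)$ have minimizers $a$ and $-a$, at distance $2a=\sqrt{2\beta/(n\lambda)}$. ∎

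***Proof* (Corollary 9).** At any $\mathbf u\in\mathbb R^d$, the ratio of the two output densities is
$$\exp\Big(\frac\epsilon\Delta\big(\|\mathbf u-\mathbf w'\|-\|\mathbf u-\mathbf w\|\big)\Big)\le\exp\Big(\frac\epsilon\Delta\|\mathbf w-\mathbf w'\|\Big)\le e^\epsilon .$$
Integrating over $O$ gives Definition 4. ∎

### A.1 The Gradient Form of Strong Convexity

***Proof* (Theorem 5, with (1) as the definition).** If $r>\beta$, then (1) and stability give
$$\nabla\ell(\mathbf w,s)^T(\mathbf w'-\mathbf w)\le\beta-r<0\qquad\text{for every }s\in S.$$
Since $S$ is finite, a short enough step from $\mathbf w$ towards $\mathbf w'$ lowers every training loss, contradicting minimality. ∎

**The pointwise step in [12].** Take the equality example for Theorem 8 with $n=2$ and $a=1$. Then $S=(2,0)$, $S'=(-2,0)$, $w_S=1$ and $w_{S'}=-1$. At the shared point $s=0$,
$$\nabla\ell(w_{S'},0)\,(w_S-w_{S'})=-2\lambda<0 .$$
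So the term discarded in [12] need not be nonnegative at an individual training point, although the theorem is correct.
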